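# Stale Advantages in Proximal Policy Optimization: Exactly How Much Do They Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest way to reuse data in Proximal Policy Optimization (PPO) is to keep the last $\omega$ batches together with the advantages computed at collection time. Montenegro et al. (2026) gave policy improvement lower bounds for this scheme under uniform and balance-heuristic (BH) weighting. Their bounds charge for staleness even when the policy does not move. We remove this charge and determine what must replace it. For uniform weighting, we compute the *exact* worst-case penalty for every discount factor, window size, step size and list of distances to past policies. It is at most $4\gamma R\,\alpha(\alpha+2\bar b)/(1-\gamma)^3$, where $R$ bounds the rewards, $\alpha$ is the step in total variation, and $\bar b$ is the mean distance from the current policy to the window. For BH weighting, we show that the length of a spanning tree of the window takes the place of $\bar b$, with a matching lower bound up to universal constants. The worst-case error of BH weighting can therefore exceed that of uniform weighting by a factor of order $\omega$. We also correct the horizon dependence of the earlier bounds.

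## 1 Introduction

Policy optimization methods such as TRPO [16] and PPO [17] maximize a *surrogate* of the return. They are justified by *policy improvement lower bounds* [1, 5, 11], in which the true gain is at least the surrogate gain minus a penalty. In the on-policy case the penalty is quadratic in the step, so every sufficiently short ascent step is safe.

Reusing old batches saves interaction, but it changes both the distribution of the states and the meaning of the stored advantages. One line of work re-evaluates the advantages under the current policy. For this setting, Queeney et al. [12, 13] prove a bound that is an equality at the current policy.

A second line keeps the *stale* advantages. Zhuang et al. [15] substitute the behavioral advantage in offline learning and pay a penalty that does not depend on the target policy. Wang and Yang [14] compare the target with the average return of the window, which does not certify improvement over the current policy. Honari et al. [4, Lemma 4.1] subtract the value of the surrogate at the current policy, and obtain a "backward lag" penalty that persists at step zero. Döring et al. [2] bound the bias of the surrogate gradient in parameter distance, assuming bounded scores. Integrating such a bound gives a penalty of the form step times lag, with constants that depend on the parameterization.

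Our starting point is the work of Montenegro et al. [9]. They bound the improvement over the current policy for two stale surrogates, one with uniform weights and one with the balance heuristic [10]. Both bounds contain a penalty that is linear in the spread of the window and that no actor update can reduce. To our knowledge, the smallest valid penalty was not known for either surrogate.

**Original Contribution.** We keep these two surrogates and ask how inaccurate they can be.

- **Uniform Weighting.** We find the smallest valid penalty as an explicit function of the total variation distances (Theorem 1). It vanishes with the step. We also give an instance-dependent bound that dominates the corrected bound of [9] on every instance (Section 3.1).
- **BH Weighting.** We give a penalty that vanishes with the step and depends on the length of a spanning tree of the window. This dependence is necessary for every tree of small depth (Theorem 2, Section 3.2).
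- **Comparison.** When each update moves the policy by at most $\varepsilon$, the two penalties of [9] are of order $\omega\varepsilon$ and $\omega^2\varepsilon$. Both become $\omega\varepsilon^2$. We also separate the two weightings by a factor of order $\omega$ (Section 4).

All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$ and set $0^0=1$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. The largest measure below two measures $P,D$ is $P\wedge D$. For two policies, let
$$D_s(\pi,\pi')=\tfrac12\int|\pi(a|s)-\pi'(a|s)|\,da,\qquad \rho(\pi,\pi')=\sup_s D_s(\pi,\pi').$$

**Markov Decision Processes.** We consider an infinite-horizon MDP with measurable state and action spaces, rewards in $[-R,R]$ and discount $\gamma\in(0,1)$. Policies have densities with respect to a common reference measure. Set
$$H=\frac1{1-\gamma},\qquad h(x)=\frac1{1-\gamma+\gamma x}.$$
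A policy $\pi$ has expected discounted return $J(\pi)$, value functions $V^\pi,Q^\pi$, and advantage $A^\pi=Q^\pi-V^\pi$. As in [9], the occupancy $d^\pi=\sum_{t\ge1}\gamma^{t-1}\Pr^\pi(s_t\in\cdot)$ is not normalized. Its mass is $H$.

**Reuse Window.** The window is $\pi_0,\dots,\pi_{\omega-1}$, where $\pi_0$ is the current policy. We abbreviate $d^{\pi_i},Q^{\pi_i},A^{\pi_i}$ to $d_i,Q_i,A_i$. The target policy is $\pi$. Throughout, $\alpha,b_i\in[0,1]$ satisfy
$$\rho(\pi,\pi_0)\le\alpha,\qquad \rho(\pi_i,\pi_0)\le b_i,\qquad b_0=0. \tag{1}$$
We write $\bar b=\frac1\omega\sum_ib_i$, $b_{\max}=\max_ib_i$ and $C=\sup_s|\int\pi(a|s)A_0(s,a)\,da|$.

**Multiple Importance Weighting.** Let $\bar\pi=\frac1\omega\sum_i\pi_i$. The uniform and BH coefficients are $\lambda_i^{\rm U}=1/\omega$ and $\lambda_i^{\rm BH}=\pi_i/(\omega\bar\pi)$, with $\lambda_i^{\rm BH}=1/\omega$ where $\bar\pi=0$. For $\Box\in\{{\rm U},{\rm BH}\}$, define
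$$L^\Box(\pi)=\sum_i\iint d_i(s)\,\lambda_i^\Box(s,a)\,\pi(a|s)\,A_i(s,a)\,da\,ds .$$
Under the usual absolute continuity conditions, these are the surrogates of [9], with importance weights $\pi/\pi_i$ and $\pi/\bar\pi$ respectively.

## 3 The Cost of Stale Advantages

We first recall the bounds of [9] and then treat each weighting in turn.

**The Earlier Bounds.** For uniform weighting, the bound stated in [9] is
$$J(\pi)-J(\pi_0)\ge L^{\rm U}(\pi)-\frac{2\gamma H^2C}{\omega}\sum_i\int d_i(s)D_s(\pi,\pi_i)\,ds-c\,\bar b, \tag{2}$$
with $c=4(1+\gamma)RH$. Their BH bound has the staleness penalty $c\,\omega\bar b$, together with other penalties that vanish when $C=0$ and all $d_i$ coincide. The stated value of $c$ is too small.

**Proposition 1.** *With $c=4(1+\gamma)RH$, both bounds fail on a three-state MDP with $\gamma=0.99$ and full-support policies. Inequality (2) can hold for all instances only if $c\ge\gamma^2RH^3/(1+\gamma)$.*

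The stale-advantage lemma of [9] twice treats an occupancy as a probability measure. Restoring the two masses gives $c=4(1+\gamma)RH^3$. We call the bounds with this constant the *corrected* bounds.

**Centering.** Following [4], we work with the surrogate gain and its error,
$$G^\Box(\pi)=L^\Box(\pi)-L^\Box(\pi_0),\qquad \mathcal E^\Box=J(\pi)-J(\pi_0)-G^\Box(\pi).$$
The subtracted term can be estimated from the stored data and does not affect gradients. A bound for $G^\Box$ is therefore a statement about the same training objective.

### 3.1 The Exact Penalty for Uniform Sample Reuse

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define
$$T_n=\frac1\omega\sum_{i=0}^{\omega-1}\sum_{t=1}^n\mathbf 1\{U_t\le\alpha\}\prod_{t'\le n,\ t'\ne t}\mathbf 1\{U_{t'}\le1-b_i\},$$
$$\psi_n=\frac{n\alpha}{\omega}\sum_i\Big(1-(1-\alpha-b_i)_+^{\,n-1}\Big)+\Big(1-(1-\alpha)^n-\mathbb E\min\{1,T_n\}\Big),$$
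$$\Psi(\alpha,b)=2R\sum_{n\ge1}\gamma^{n-1}\psi_n .$$

**Theorem 1.** *For every MDP and all policies satisfying (1), we have $|\mathcal E^{\rm U}|\le\Psi(\alpha,b)$. In particular,*
$$J(\pi)-J(\pi_0)\ \ge\ G^{\rm U}(\pi)-\Psi(\alpha,b)\ \ge\ G^{\rm U}(\pi)-\frac{4\gamma R}{(1-\gamma)^3}\,\alpha(\alpha+2\bar b). \tag{3}$$
*Moreover:*

*(a) The penalty is exact. For all $\gamma,\omega,\alpha,b$, the supremum of $-\mathcal E^{\rm U}$ over finite MDPs and full-support policies satisfying (1) equals $\Psi(\alpha,b)$. This remains true under the further constraints $\rho(\pi_i,\pi_j)\le|b_i-b_j|$.*

*(b) Suppose $\alpha+b_{\max}\le1$. Relabel so that $0=b_0\le\dots\le b_{\omega-1}$, and put $h_i=h(\alpha+b_i)$. Then*
$$\Psi(\alpha,b)=\frac{2R}{\omega}\Bigg[\alpha\sum_{i}(H^2-h_i^2)+\sum_{\substack{i,j\ge1\\ ij<\omega}}\min\{j,\omega-ij\}\,\gamma^{j-1}\alpha^j\big(h_0^{j+1}-h_i^{j+1}\big)\Bigg], \tag{4}$$
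*and $\Psi(\alpha,b)\ge4\gamma R\,h(\alpha+b_{\max})^3\,\alpha(\alpha+2\bar b)$.*

The theorem has four consequences.

First, with $\alpha=\rho(\pi,\pi_0)$, (3) is an equality at $\pi=\pi_0$. Maximizing its right-hand side thus never decreases the return, and no advantage needs to be re-evaluated. Along a segment leaving $\pi_0$ we have $G^{\rm U}=g\alpha$ for some slope $g$, and (3) certifies strict improvement for short steps whenever $g>8\gamma RH^3\bar b$. The clipped objective is at most $L^{\rm U}(\pi)$, so it may replace $L^{\rm U}(\pi)$ in $G^{\rm U}(\pi)$ in (3).

Second, by (a), no function of $(\gamma,R,\alpha,b)$ that is smaller than $\Psi$ at even one point is a valid penalty for $G^{\rm U}$. By (b), the quadratic penalty in (3) is asymptotically exact as $H(\alpha+b_{\max})\to0$.

Third, the cost of staleness saturates. Since $\psi_n\le2n\alpha$, we have $\Psi\le4RH^2\alpha$ however old the data are.

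Fourth, $\omega=1$ gives $\Psi=2R\alpha(H^2-h(\alpha)^2)$. The leading term $4\gamma RH^3\alpha^2$ of this case already follows from [1, 11]. Our contribution is the exact dependence on the window.

Theorem 1 uses worst-case distances, whereas (2) also uses $C$ and averaged distances. An elementary argument retains these quantities.

**Proposition 2.** *Under (1),*
$$J(\pi)-J(\pi_0)\ge G^{\rm U}(\pi)-\frac1\omega\sum_i\int d_i(s)\Big[2\gamma HC\,D_s(\pi,\pi_i)+4\gamma RH^2b_i\,D_s(\pi,\pi_0)\Big]ds .$$
*This implies (2) with $c=2RH^2+4\gamma RH^3\alpha\le2(1+\gamma)RH^3$.*

The resulting constant is at most half the corrected one. It is smaller by a factor of order $H$ when $\alpha\le1-\gamma$.

### 3.2 The Penalty for Balance-Heuristic Sample Reuse

The BH coefficients depend on the state and the action. Different members of the window can therefore dominate the surrogate in different regions, and their errors can add up. We measure this effect with a spanning tree.

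A *tree for the window* is a tree on $\{0,\dots,\omega-1\}$, rooted at $0$, in which each edge $\{i,j\}$ has a length at least $\rho(\pi_i,\pi_j)$. Its total length is $\ell$. The star gives $\ell=\omega\bar b$, the chronological path gives the distance travelled within the window, and a minimum spanning tree is at least as good as both. We also set
$$\kappa=\sup_{s,a}\frac{|\pi(a|s)-\pi_0(a|s)|}{\bar\pi(a|s)},\qquad\sigma^2=\frac1\omega\sum_i\rho(\pi_i,\bar\pi)^2,$$
with $0/0=0$. If $\kappa=\infty$, we read $\kappa\sigma^2$ as $\infty$.

**Theorem 2.** *(a) Under (1), for every tree for the window,*
$$|\mathcal E^{\rm BH}|\le\Psi(\alpha,b)+4(1+3\gamma)RH^3\min\{\alpha\ell,\ \kappa\sigma^2\}.$$
*In particular,*
$$J(\pi)-J(\pi_0)\ge G^{\rm BH}(\pi)-4\gamma RH^3\alpha(\alpha+2\bar b)-16RH^3\min\{\alpha\ell,\ \kappa\sigma^2\}.$$

*(b) Fix $\alpha\in(0,1]$ and any rooted tree with positive edge lengths. Let $b_i$ be the distance in the tree from $i$ to the root, and suppose $b_{\max}\le1-\gamma$. Then there are a finite MDP and policies satisfying (1), with $\pi\ll\bar\pi$, for which this is a tree for the window and*
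$$J(\pi)=J(\pi_0),\qquad G^{\rm BH}(\pi)\ge\gamma RH^3\alpha\ell .$$

We draw three conclusions.

First, the whole penalty vanishes at $\pi=\pi_0$. In particular, the occupancy mismatch that is charged separately in [9] costs nothing at step zero.

Second, let $\gamma\ge1/2$ and $\alpha+b_{\max}\le1-\gamma$. The worst-case BH error over all windows admitting a given tree is then
$$\Theta\big(RH^3\alpha(\alpha+\ell)\big),$$
with universal constants. The upper bound is (a) with $\bar b\le\ell$. The $\alpha\ell$ term is necessary by (b). The $\alpha^2$ term is necessary by Theorem 1 with $\omega=1$, because a window of identical policies gives the on-policy surrogate.

Third, small ratios remove the dependence on $\ell$. If $\pi/\bar\pi$ and $\pi_0/\bar\pi$ both lie in a clipping range $[1-\epsilon,1+\epsilon]$, then $\kappa\le2\epsilon$. The extra cost of BH weighting is then at most $32RH^3\epsilon\sigma^2$, with no factor $\omega$.

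## 4 Worst-Case Comparison

**Comparison Setting.** Suppose that every update, including the present one, has size at most $\varepsilon$, and that $\omega\varepsilon\le1-\gamma$. We may take $\alpha=\varepsilon$, $b_i=i\varepsilon$ and $\ell=(\omega-1)\varepsilon$. We evaluate earlier bounds using the triangle inequality and $|\int\pi A^{\pi'}da|\le2RH\rho(\pi,\pi')$.

| Bound | Advantages | Order of penalty$/(RH^3)$ | Equality at $\pi=\pi_0$ |
|---|---|---|---|
| Uniform, [9], corrected | stale | $\omega\varepsilon$ | no |
| BH, [9], corrected | stale | $\omega^2\varepsilon$ | no |
| [4, Lemma 4.1], averaged over the window | stale | $\omega^2\varepsilon^2$ | no |
| [12, Theorem 1] | re-evaluated | $\omega\varepsilon^2$ | yes |
| **Theorem 1** (uniform) | stale | $\omega\varepsilon^2$, exact penalty known | yes |
| **Theorem 2** (BH) | stale | $\omega\varepsilon^2$, optimal order | yes |

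**Stale vs. Re-evaluated Advantages.** In units of $4\gamma RH^3$, the bound of [4] charges $(\alpha+b_i)^2+b_i^2$ for policy $i$, while (3) charges $(\alpha+b_i)^2-b_i^2$. The backward lag term changes sign. In the same units, the bound of [12] charges $\alpha(\alpha+b_i)$. Skipping re-evaluation therefore at most doubles this worst-case penalty.

**Uniform vs. BH.** Consider a star with all edges of length $\varepsilon\le1-\gamma$, and let $\alpha=\varepsilon$. The uniform error is at most $12\gamma RH^3\varepsilon^2$ for every $\omega$. By Theorem 2(b), the BH error can be at least $(\omega-1)\gamma RH^3\varepsilon^2$. This is compatible with the variance guarantees of the balance heuristic [10], since the error here is a bias, caused by reweighting actions while leaving occupancies and advantages uncorrected.

## 5 Conclusion

The cost of stale advantages is proportional to the size of the policy update. Under uniform weighting, the worst-case penalty is exactly $\Psi$, and its leading term depends on the mean distance to the window. Under BH weighting, it depends on the spanning-tree length unless the importance ratios are controlled. As in [9], our statements concern population surrogates with exact behavioral advantages, so they do not account for sampling or critic error. The exact constant for BH weighting remains open.

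## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use the performance difference lemma [5]: for every initial distribution,
$$J(\pi)-J(\pi')=\iint d^\pi\,\pi\,A^{\pi'}=\iint d^\pi\,(\pi-\pi')\,Q^{\pi'}. \tag{5}$$

Parts (i) and (ii) of the next lemma are standard; see [1] for (i).

**Lemma 1.** *Let $\rho=\rho(\pi,\pi')$.*

*(i) $\|d^\pi-d^{\pi'}\|\le2\gamma H\int d^{\pi'}(s)D_s(\pi,\pi')\,ds\le2\gamma H^2\rho$.*

*(ii) $\|V^\pi-V^{\pi'}\|_\infty\le2RH^2\rho$ and $\|Q^\pi-Q^{\pi'}\|_\infty\le2\gamma RH^2\rho$.*

*(iii) There is a function $e$ with $\int e(s)\,ds\le2(1+3\gamma)RH^3\rho$ such that, for all $s,a$,*
$$|d^\pi(s)A^\pi(s,a)-d^{\pi'}(s)A^{\pi'}(s,a)|\le e(s).$$

*Proof.* Let $P_\pi$ be the state transition kernel under $\pi$. The flow equations for the occupancies [8] give
$$d^\pi-d^{\pi'}=\gamma\, d^{\pi'}(P_\pi-P_{\pi'})(I-\gamma P_\pi)^{-1}.$$
Taking norms proves (i). For (ii), apply (5) from each initial state with $|Q^{\pi'}|\le RH$, and then use the Bellman equation. For (iii), take
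$$e=2RH\,|d^\pi-d^{\pi'}|+2(1+\gamma)RH^2\rho\,d^{\pi'},$$
and use $|A^\pi|\le2RH$ with (i) and (ii). ∎

The next lemma is an instance of the greedy inequality for submodular functions [3, 7].

**Lemma 2.** *Let $c_j\ge0$, and let $Y_1,\dots,Y_m$ be $\{0,1\}$-valued, with any joint law and $\mathbb EY_j\ge p_j\ge0$. If $U$ is uniform on $[0,1]$, then*
$$\mathbb E\min\Big\{1,\sum_jc_jY_j\Big\}\ge\mathbb E\min\Big\{1,\sum_jc_j\mathbf 1\{U\le p_j\}\Big\}.$$

*Proof.* Order the indices so that $p_1\ge\dots\ge p_m$. Put
$$g_j=\min\{1,c_1+\dots+c_j\}-\min\{1,c_1+\dots+c_{j-1}\}.$$
Then $0\le g_j\le c_j$ and $\sum_jg_j\le1$. Hence $\min\{1,\sum_jc_jy_j\}\ge\sum_jg_jy_j$ on $\{0,1\}^m$, with equality for vectors of the form $(1,\dots,1,0,\dots,0)$. The left side of the claim is thus at least $\sum_jg_jp_j$, and the right side equals this sum. ∎

### A.2 Proof of Theorem 1

We express the error through signed measures on trajectories and determine how much their positive and negative parts must overlap. Splitting two policies into a common part and a remainder comes from the coupling argument of [16]. Overlaps were used in [6] to obtain a tight simulation lemma.

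**Step 1: Trajectory measures.** For signed kernels $k_1,\dots,k_n$ from states to actions, let $[k_1,\dots,k_n]$ be the measure on $(s_1,a_1,\dots,s_n,a_n)$ obtained by using $k_t$ at time $t$. Exponents denote repetition. The bracket is multilinear, and it is monotone on nonnegative kernels. If each $k_t\ge0$ has mass at least $x_t$ at every state, the bracket has mass at least $\prod_tx_t$, with equality if the masses are exactly $x_t$.

Let $\delta=\pi-\pi_0$. Since $\int\delta\,da=0$, we have $G^{\rm U}=\frac1\omega\sum_i\iint d_i\,\delta\,Q_i$. Expanding $d_i$ and $Q_i$ in time gives the absolutely convergent series
$$\mathcal E^{\rm U}=\sum_{n\ge1}\gamma^{n-1}\int r(s_n,a_n)\,d\nu_n,\qquad \nu_n=[\pi^n]-[\pi_0^n]-\frac1\omega\sum_i\sum_{t=1}^n[\pi_i^{t-1},\delta,\pi_i^{n-t}]. \tag{6}$$
To prove $|\mathcal E^{\rm U}|\le\Psi$, it suffices to show $\|\nu_n\|\le2\psi_n$.

At each state, $\min\{\pi,\pi_0\}$ has mass at least $1-\alpha$. Scale it down to a kernel $m$ of mass exactly $1-\alpha$. Put $u=\pi-m$ and $v=\pi_0-m$. Both are nonnegative with mass $\alpha$, and $\delta=u-v$. Define the nonnegative measures
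$$P^+=[\pi^n]-[m^n],\qquad D^+=\frac1\omega\sum_{i,t}[\pi_i^{t-1},u,\pi_i^{n-t}],$$
$$P^-=[\pi_0^n]-[m^n],\qquad D^-=\frac1\omega\sum_{i,t}[\pi_i^{t-1},v,\pi_i^{n-t}].$$
Each $P^\pm$ has mass $1-(1-\alpha)^n$, and each $D^\pm$ has mass $n\alpha$. We have $\nu_n=(P^+-D^+)-(P^--D^-)$. The identity $\|P-D\|=\|P\|+\|D\|-2\|P\wedge D\|$ gives
$$\tfrac12\|\nu_n\|\le n\alpha+1-(1-\alpha)^n-\|P^+\wedge D^+\|-\|P^-\wedge D^-\|. \tag{7}$$

**Step 2: The first overlap.** Let $m_i=\min\{m,\pi_i\}$. Since $m\le\pi_0$,
$$\int(m-\pi_i)_+\,da\le\int(\pi_0-\pi_i)_+\,da\le b_i.$$
Thus $m_i$ has mass at least $(1-\alpha-b_i)_+$. Consider
$$M=\frac1\omega\sum_{i,t}[m_i^{t-1},u,m_i^{n-t}].$$
We have $M\le D^+$ because $m_i\le\pi_i$. We also have $M\le\sum_t[m^{t-1},u,m^{n-t}]\le P^+$, by expanding $[(m+u)^n]$. Therefore
$$\|P^+\wedge D^+\|\ge\frac{n\alpha}\omega\sum_i(1-\alpha-b_i)_+^{\,n-1}. \tag{8}$$

**Step 3: The second overlap.** Draw a trajectory $\tau\sim[\pi_0^n]$. Given $\tau$, draw independent Bernoulli marks $Z_t$ and $X_{i,t}$ with respective means
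$$\frac{v(a_t|s_t)}{\pi_0(a_t|s_t)}\qquad\text{and}\qquad\min\Big\{1,\frac{\pi_i(a_t|s_t)}{\pi_0(a_t|s_t)}\Big\}.$$
Let $W_t=(Z_t,X_{0,t},\dots,X_{\omega-1,t})$ and
$$F=f(W_1,\dots,W_n):=\frac1\omega\sum_{i,t}Z_t\prod_{t'\ne t}X_{i,t'}.$$
With $q_i=\min\{\pi_i,\pi_0\}$, conditional independence gives
$$\Pr(\exists t:Z_t=1\mid\tau)\,[\pi_0^n]=P^-,\qquad \mathbb E[F\mid\tau]\,[\pi_0^n]=\frac1\omega\sum_{i,t}[q_i^{t-1},v,q_i^{n-t}]\le D^-.$$
The variable $\min\{1,F\}$ is at most $F$ and at most $\mathbf 1\{\exists t:Z_t=1\}$. So the measure $\mathbb E[\min\{1,F\}\mid\tau]\,[\pi_0^n]$ lies below both $D^-$ and $P^-$. Hence $\|P^-\wedge D^-\|\ge\mathbb E\min\{1,F\}$.

It remains to remove the dependence on the MDP. Define
$$W_t^*=\big(\mathbf 1\{U_t\le\alpha\},\ (\mathbf 1\{U_t\le1-b_i\})_i\big),$$
with the $U_t$ independent of everything else. For $0\le t\le n$, let
$$I_t=\mathbb E\min\{1,f(W_1,\dots,W_t,W^*_{t+1},\dots,W_n^*)\}.$$
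Fix $t\ge1$, and condition on $W_1,\dots,W_{t-1}$ and $W^*_{t+1},\dots,W^*_n$. Every monomial of $f$ contains exactly one coordinate of its $t$-th argument. Thus $f$ is a linear form in that argument, with nonnegative coefficients.

The conditional mean of $Z_t$ is $\alpha$, and that of $X_{i,t}$ is at least $1-b_i$. Indeed, after further conditioning on $s_t$, these means are the masses of $v$ and $q_i$ at $s_t$. Lemma 2 now gives $I_t\ge I_{t-1}$, and so
$$\|P^-\wedge D^-\|\ge I_n\ge I_0=\mathbb E\min\{1,T_n\}. \tag{9}$$
Together, (7), (8) and (9) give $\|\nu_n\|\le2\psi_n$.

**Step 4: The quadratic bound.** Since $1-(1-x)_+^{n-1}\le(n-1)x$ for $x\ge0$, the first term of $\psi_n$ is at most $n(n-1)\alpha(\alpha+\bar b)$.

For the second term, write $T_n=\frac1\omega\sum_iT_{n,i}$, where $T_{n,i}$ is the integer-valued inner sum. Let $K=\sum_{t\le n}\mathbf 1\{U_t\le\alpha\}$. By concavity, $\min\{1,T_n\}\ge\frac1\omega\sum_i\mathbf 1\{T_{n,i}\ge1\}$. The second term of $\psi_n$ is therefore at most
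$$\frac1\omega\sum_i\Pr(K\ge1,\ T_{n,i}=0).$$
The $i$-th event requires two times $t\ne t'$ with $U_t\le\alpha$ and $U_{t'}>1-b_i$. Its probability is at most $n(n-1)\alpha b_i$.

Thus $\psi_n\le n(n-1)\alpha(\alpha+2\bar b)$. The identity $\sum_n\gamma^{n-1}n(n-1)=2\gamma H^3$ proves (3).

**Step 5: Part (a).** Cut $[0,1]$ at $\alpha$ and at the points $1-b_i$. Call the resulting intervals of positive length *cells*. The actions are the cells and two further symbols, $\oplus$ and $\ominus$. At every state, the policies draw a uniform $U$ and act as follows:

- $\pi_0$ plays the cell containing $U$;
- $\pi$ plays $\oplus$ if $U\le\alpha$, and otherwise the cell containing $U$;
- $\pi_i$ plays $\ominus$ if $U>1-b_i$, and otherwise the cell containing $U$.

Then $\rho(\pi,\pi_0)=\alpha$ and $\rho(\pi_i,\pi_j)=|b_i-b_j|$.

Fix $N$. The states are the action words of length less than $N$ and one absorbing state with reward zero. The process starts at the empty word, appends each action, and is absorbed after $N$ actions. For $n\le N$, the pair $(s_n,a_n)$ determines the whole trajectory. We may therefore set $r(s_n,a_n)=-R\operatorname{sign}\nu_n(a_1,\dots,a_n)$. By (6),
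$$-\mathcal E^{\rm U}=R\sum_{n\le N}\gamma^{n-1}\|\nu_n\|.$$

In this instance, $u$ is mass $\alpha$ at $\oplus$, while $v$ and $m$ are the restrictions of $\pi_0$ to the cells in $[0,\alpha]$ and $(\alpha,1]$. Each of the three inequalities becomes an equality.

- *Inequality (7).* The measures $P^+,D^+$ are carried by words containing $\oplus$, and $P^-,D^-$ by words without it.
- *Inequality (8).* A word charged by both $P^+$ and $D^+$ has exactly one $\oplus$, and its other letters are cells in $(\alpha,1]$. On those cells $\pi_i=m_i$. Hence $P^+\wedge D^+=M$. The mass of $m_i$ is exactly $(1-\alpha-b_i)_+$.
- *Inequality (9).* The measure $P^-$ is carried by words of cells. On such words, the marks are determined by the letters and have the law of $(W_t^*)$. Also $\pi_i=q_i$ on cells. On these words, therefore, $P^-=\mathbf 1\{\exists t:Z_t=1\}[\pi_0^n]$ and $D^-=F\,[\pi_0^n]$. Their minimum is $\min\{1,F\}[\pi_0^n]$.

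It follows that $-\mathcal E^{\rm U}=2R\sum_{n\le N}\gamma^{n-1}\psi_n$, which tends to $\Psi$ as $N\to\infty$.

To obtain full support, mix every policy with the uniform policy, using weight $\eta$ for the latter. All distances are multiplied by $1-\eta$. In a finite MDP, $\mathcal E^{\rm U}$ is continuous in $\eta$, so letting $\eta\to0$ proves (a).

**Step 6: Part (b).** We use the identity
$$\sum_{n\ge j}\gamma^{n-1}\binom nj(1-x)^{n-j}=\gamma^{j-1}h(x)^{j+1},\qquad x\in[0,1]. \tag{10}$$
With $j=1$, it turns the first term of $\psi_n$ into the first sum in (4).

When $\alpha+b_{\max}\le1$, we have $T_n=KS/\omega$, where $S$ counts the indices $i$ with $\max_{t\le n}U_t\le1-b_i$. These indices are $0,\dots,S-1$. For $j\ge1$, put
$$g_{ij}=\min\Big\{1,\frac{j(i+1)}\omega\Big\}-\min\Big\{1,\frac{ji}\omega\Big\}=\frac{\min\{j,(\omega-ij)_+\}}\omega .$$
On the event $\{K=j\}$, telescoping gives $1-\min\{1,T_n\}=\sum_{i=S}^{\omega-1}g_{ij}$. Moreover,
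$$\Pr(K=j,\ S\le i)=\binom nj\alpha^j\big[(1-\alpha)^{n-j}-(1-\alpha-b_i)^{n-j}\big].$$
Summing with (10) gives the second sum in (4).

All terms of (4) are nonnegative. Keeping only $j=1$ in the second sum yields
$$\Psi\ge\frac{2R\alpha}\omega\sum_i\big[(H^2-h_i^2)+(h_0^2-h_i^2)\big].$$
Since $(h^2)'=-2\gamma h^3$ and $h$ is decreasing, the $i$-th bracket is at least $2\gamma\,h(\alpha+b_{\max})^3(\alpha+2b_i)$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $B_i(s,a)=d_i(s)A_i(s,a)$ and $\Lambda=2(1+3\gamma)RH^3$. By Theorem 1, it suffices to bound
$$G^{\rm BH}-G^{\rm U}=\iint\delta\,\sum_i\Big(\lambda_i^{\rm BH}-\frac1\omega\Big)B_i\,da\,ds \tag{11}$$
in absolute value by $2\Lambda\min\{\alpha\ell,\kappa\sigma^2\}$.

The inner sum is a difference of two convex combinations of the $B_i$. Its absolute value is at most
$$\max_iB_i-\min_iB_i\ \le\sum_{\text{edges }\{i,j\}}|B_i-B_j|\ \le\sum_{\text{edges }\{i,j\}}e_{ij}(s),$$
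where $e_{ij}$ comes from Lemma 1(iii). The first inequality holds because the tree connects a maximizing index to a minimizing one. Since $\int|\delta|\,da\le2\alpha$, integration gives the bound $2\Lambda\alpha\ell$.

Now suppose $\kappa<\infty$, so that $\delta=0$ wherever $\bar\pi=0$. Elsewhere, the coefficients in (11) equal $(\pi_i-\bar\pi)/(\omega\bar\pi)$ and sum to zero. We may thus replace $B_i$ by $B_i-d^{\bar\pi}A^{\bar\pi}$. Let $e_i$ come from Lemma 1(iii) applied to $\pi_i$ and $\bar\pi$. Then
$$|G^{\rm BH}-G^{\rm U}|\le\frac\kappa\omega\sum_i\iint|\pi_i-\bar\pi|\,e_i\,da\,ds\le2\Lambda\kappa\sigma^2 .$$

**Part (b).** The case $\omega=1$ is trivial, by taking zero rewards. Otherwise, for $j\ge1$, let $\varepsilon_j$ be the length of the edge from $j$ to its parent. The states are $o,x_1,\dots,x_{\omega-1},z$, the initial state is $o$, and the actions are $0,\dots,\omega-1$.

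- At $o$, the reward is $0$. Action $0$ stays, and action $j\ge1$ leads to $x_j$.
- At $x_j$, action $0$ stays with reward $-R$. Any other action gives reward $R$ and leads to $z$.
- The state $z$ is absorbing, with reward $R$.

Fix $0<\eta\le\min_j\varepsilon_j$. All policies play action $0$, with three exceptions.

- At $o$, $\pi_i$ plays $j$ with probability $\varepsilon_j$, for each $j\ne0$ on the path from the root to $i$, including $i$.
- At $x_j$, $\pi_j$ plays action $1$ with probability $\eta$.
- At every $x_j$, the target $\pi$ plays action $1$ with probability $\alpha$.

Then (1) holds and $\pi\ll\bar\pi$. The distance between $\pi_j$ and its parent policy is $\varepsilon_j$. Neither $\pi$ nor $\pi_0$ leaves $o$, so both have return zero.

The kernel $\delta$ is supported on the states $x_j$, where $\lambda_j^{\rm BH}(x_j,1)=1$. Hence
$$G^{\rm BH}(\pi)=\alpha\sum_{j\ge1}\Big[d_j(x_j)A_j(x_j,1)-\sum_i\lambda_i^{\rm BH}(x_j,0)\,d_i(x_j)A_i(x_j,0)\Big].$$
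We have $d_j(o)=h(b_j)$ and $d_j(x_j)=\gamma\varepsilon_jh(b_j)h(\eta)$. As $\eta\to0$, we have $h(\eta)\to H$, $A_j(x_j,1)\to2RH$, and $A_i(x_j,0)\to0$ for all $i$. Therefore
$$\lim_{\eta\to0}G^{\rm BH}(\pi)=2\gamma RH^2\alpha\sum_j\varepsilon_jh(b_j)\ge\frac{2\gamma}{1+\gamma}RH^3\alpha\ell,$$
where we used $b_j\le1-\gamma$. Since $1+\gamma<2$, every sufficiently small $\eta$ proves the claim. ∎

### A.4 Proofs of the Propositions

**Proof of Proposition 1.** Take a chain of states $x,y,z$, starting at $x$, with actions *stay* and *advance*. The state $z$ is absorbing with reward $R$, and all other rewards are zero. Let $\omega=2$. The policy $\pi_0$ always stays. The policy $\pi_1$ advances only at $y$, with probability $b_1=1-\gamma$. The target $\pi$ advances only at $x$, with probability one.

Then $J(\pi)=J(\pi_0)=0$ and $C=0$. Both $d_0$ and $d_1$ put mass $H$ on $x$. Also $V^{\pi_1}(x)=0$ and
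$$V^{\pi_1}(y)=\gamma b_1h(b_1)RH=\frac{\gamma RH}{1+\gamma}.$$
The two window policies agree at $x$, so
$$L^{\rm U}(\pi)=L^{\rm BH}(\pi)=\frac{\gamma^2RH^2}{2(1+\gamma)}.$$
Since $\bar b=1/(2H)$, inequality (2) forces $c\ge\gamma^2RH^3/(1+\gamma)$.

For $\gamma=0.99$, both surrogates exceed $2400R$, while both stated total penalties are below $8R$. Normalizing the occupancies would leave the surrogates above $24R$, so the failure does not depend on that convention.

Finally, mix all policies with the uniform policy, using weight $\eta\to0$ for the latter. The BH coefficients remain $1/2$ at $x$. They are bounded at the other states, whose occupancies under $\pi_0$ and $\pi_1$ tend to zero. All terms therefore converge to the values above, and the violation persists with full support. ∎

**Proof of Proposition 2.** Let $g(s)=\int\pi A_0\,da=\int\delta\,Q_0\,da$, so that $|g|\le C$. By (5), for each $i$,
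$$J(\pi)-J(\pi_0)-\iint d_i\,\delta\,Q_i=\int(d^\pi-d_i)\,g+\iint d_i\,\delta\,(Q_0-Q_i).$$
Bound the first term on the right by Lemma 1(i) and the second by Lemma 1(ii). Averaging over $i$ gives the stated inequality.

Its last term is at most $4\gamma RH^3\alpha\bar b$. Moreover,
$$L^{\rm U}(\pi_0)=\frac1\omega\sum_i\iint d_i\,(\pi_0-\pi_i)\,Q_i\le2RH^2\bar b.$$
Since $H\le H^2$, we obtain (2) with $c=2RH^2+4\gamma RH^3\alpha$. As $\alpha\le1$, this is at most $2RH^3(1-\gamma+2\gamma)=2(1+\gamma)RH^3$. ∎
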